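# THE FEASIBLE REGIONS OF EXACT COMPLETELY POSITIVE RELAXATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider finite systems of homogeneous quadratic equations and inequalities in nonnegative variables whose completely positive relaxation is exact for every quadratic objective in those variables. We prove that the feasible cone of such a system is a finite union of sets of four kinds: polyhedral or ellipsoidal cones with nonoverlapping ellipsoidal holes, boundaries of ellipsoidal cones, cones over rational normal curves of even degree, and cones over Veronese surfaces. Conversely, every finite union of such sets is a linear image of the feasible cone of an exact system. We also give necessary and sufficient conditions for a given system to be exact in two cases. The first is that of equations whose strictly positive solutions span the same space as the feasible cone. The second is that of inequalities with a full-dimensional feasible cone and no indefinite form of rank two, and this condition also applies to semidefinite relaxations. Finally, a system of equations can be arranged into a hierarchy of copositivity if and only if it is exact whenever nonnegative variables are appended.

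**Key words.** Completely positive programming, quadratic optimization, hierarchy of copositivity, rank-one generated cone, variety of minimal degree.

**AMS subject classifications.** 90C20, 90C25, 90C26, 14P10

## 1. Introduction.

A quadratic optimization problem (QOP) in a nonnegative vector $x$ becomes a linear optimization problem over the completely positive cone (CPP) when $xx^T$ is replaced by a sum of such matrices. For some constraints, this relaxation preserves the optimal value of every quadratic objective. We call such constraints *exact*.

Burer [8] proved exactness for linear and binary constraints under a mild assumption. Arima, Kim and Kojima [2] traced this to a *hierarchy of copositivity*, in which each constraint function is nonnegative on the set defined by the preceding ones. Related conditions appear in [4, 16]. Kim, Kojima and Toh [15] interpreted the hierarchy as the description of a face of the completely positive cone. General QOPs can be reformulated if the orthant is replaced by a cone adapted to the problem [4, 9].

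These conditions are sufficient, and they leave open how far exactness extends over the orthant. The question is raised in [2], where an attempt to treat a sphere with inhomogeneous linear inequalities does not succeed. Necessary and sufficient conditions in terms of abstract cones are given in [3], but they do not identify the feasible regions that can occur.

More is known about semidefinite programming (SDP) relaxations. Exact systems of equations were studied by Hildebrand [13] and classified by Blekherman, Sinn and Velasco [5], building on [6, 11]. Argue, Kılınç-Karzan and Wang [1] characterized exactness for two inequalities. For any number of inequalities, constraints whose boundaries do not cross are known to preserve exactness [1, 3, 14, 18].

The purpose of this paper is to determine the regions that exact CPP relaxations can describe. We show that, up to linear images, they are precisely the finite unions of the following sets (Theorems 3.5 and 3.6).

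- *Hollowed cones*: polyhedral or ellipsoidal cones from which finitely many nonoverlapping ellipsoidal cones, possibly none, have been removed.
- *Ovals*: cones over an entire ellipsoid surface, an entire rational normal curve of even degree, or an entire Veronese surface.

The number of constraints must be finite, and exactness refers to objectives in all the variables. No regularity is assumed. For equations, as in the model of [2], only polyhedral cones and ovals occur. Hierarchies of copositivity account for all the polyhedral cases up to linear images. The three families of ovals, which correspond to the S-lemma and to Hilbert's cases of binary forms and ternary quartics, are thus all that the hierarchy misses.

The proofs start from one observation. Adding a large multiple of $vv^T$, with $v$ strictly positive, makes any positive semidefinite matrix completely positive. We use it to show that one strictly positive feasible point of an exact system forces the equations active there to have an exact *SDP* relaxation. The classification of [5] can then be applied on each face of the orthant.

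Section 2 gives the definitions and the known results that we use. Section 3.1 treats equations. It characterizes exactness when the interior feasible points span the feasible region, and shows in what sense a hierarchy of copositivity is necessary. Section 3.2 admits inequalities. It proves a converse of the noncrossing condition for full-dimensional regions with no indefinite constraint of rank two, and then the classification above. Section 4 contains the longer proofs. Section 5 gives examples, including the sphere problem of [2], and Section 6 concludes.

## 2. Preliminaries.

**2.1. Notation and symbols.** Let $\mathbb S^n$ be the space of symmetric $n\times n$ matrices with the trace inner product $\bullet$, and $\mathbb S^n_+$ its positive semidefinite cone. We identify $H\in\mathbb S^n$ with the form $H(x)=x^THx$. Interior and relative interior are denoted by int and ri.

Cones need not be convex. For a closed cone $D\subset\mathbb R^n$, let
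$$\pm D=D\cup(-D),\qquad \mathbb C^*_D=\Big\{\sum_{i=1}^r x_ix_i^T: r\ge 1,\ x_i\in D\Big\}.$$
The convex cone $\mathbb C_D^*$ is closed, since it is generated by a compact set of matrices of trace one. We often use the fact that
$$X=\sum_i x_ix_i^T\quad\Longrightarrow\quad \operatorname{range}X=\operatorname{span}\{x_i\}.\tag{2.1}$$

If $\mathbb K$ is a pointed closed convex cone, $h$ denotes a linear function that is positive on $\mathbb K\setminus\{0\}$. Then $\pm\mathbb K$ meets $\{h=0\}$ only at the origin, and it meets each hyperplane $\{h=c\}$ in a bounded set.

**2.2. A standard form QOP and exactness.** A *system* consists of a closed cone $\mathbb K\subset\mathbb R^n$ and forms $H_1,\dots,H_p$. Its *feasible cone* and its *relaxation* are
$$F=\{x\in\mathbb K: H_k(x)\ge0\ (k=1,\dots,p)\},$$
$$\widehat F=\{X\in\mathbb C^*_{\mathbb K}: H_k\bullet X\ge0\ (k=1,\dots,p)\}.$$
An equation is regarded as a pair of inequalities. The system is *exact* if $\widehat F=\mathbb C^*_F$. The choices $\mathbb K=\mathbb R^n_+$ and $\mathbb K=\mathbb R^n$ give the CPP and SDP relaxations, respectively.

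Consider the problems
$$\inf\{Q(x):x\in F,\ H_0(x)=1\},\qquad \inf\{Q\bullet X: X\in\widehat F,\ H_0\bullet X=1\}.\tag{2.2}$$

**Lemma 2.1.** *If $H_0$ is positive on $\mathbb K\setminus\{0\}$, the values in (2.2) agree for every $Q$ if and only if the system is exact. If $H_0$ is nonnegative on $\mathbb K$ and the first problem is feasible, agreement for every $Q$ still implies exactness.*

*Proof.* In the first case, exactness makes every feasible $X$ a convex combination of feasible matrices $xx^T$, so the values agree.

Conversely, agreement for every $Q$ means that the second feasible set is the closed convex hull of the feasible matrices $xx^T$. Hence every $X\in\widehat F$ with $H_0\bullet X>0$ lies in $\mathbb C_F^*$. In the first case this covers all nonzero $X\in\widehat F$. In the second case, apply it to $X+\epsilon xx^T$ with $x$ feasible, and let $\epsilon\downarrow0$. ∎

By (2.1), the restriction of an exact system to a subspace $W$ is exact. The restriction has the cone $\mathbb K\cap W$ and the feasible cone $F\cap W$, and we regard $W$ as its ambient space.

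A possibly empty sequence $G_1,\dots,G_q$ is a *hierarchy of copositivity* on a closed cone $D$ if each $G_j$ is nonnegative on $D_{j-1}$, where
$$D_0=D,\qquad D_j=\{x\in D_{j-1}:G_j(x)=0\}.$$
We call $D_q$ its *zero cone*. This is the homogeneous form of Conditions $(\widetilde{\rm B})$ and $(\widetilde{\rm C})$ of [2].

The next lemma collects three known arguments. Part (i) is from [2], part (ii) is facial reduction [7, 15], and part (iii) is a homogeneous version of results in [14, 18].

**Lemma 2.2.** *Let $D$ be a closed cone.*

*(i) If a hierarchy $G_1,\dots,G_q$ on $D$ has zero cone $D'$, then*
$$\{X\in\mathbb C_D^*:G_j\bullet X=0\ (j=1,\dots,q)\}=\mathbb C^*_{D'}.$$

*(ii) For every subspace $L\subset\mathbb S^n$, there is a hierarchy on $D$ with members in $L^\perp$ whose zero cone $D'$ satisfies $L\cap\operatorname{ri}\mathbb C^*_{D'}\ne\emptyset$.*

*(iii) If all real zeros of $H$ lie in $\pm D$, then*
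$$\{X\in\mathbb C^*_D:H\bullet X\ge0\}=\mathbb C^*_{D\cap\{H\ge0\}}.$$

*Proof.* (i) If $X=\sum x_ix_i^T$ with $x_i\in D_{j-1}$ and $G_j\bullet X=0$, then all $x_i$ lie in $D_j$. Use induction on $j$.

(ii) If $L$ misses $\operatorname{ri}\mathbb C_D^*$, separation gives $G\in L^\perp$ that is nonnegative and not identically zero on $D$. Replace $D$ by the zero set of $G$ in $D$, and repeat. The dimension of $\mathbb C^*_D$ drops at each step.

(iii) Let $X=\sum x_ix_i^T$ with $x_i\in D$ and $H\bullet X\ge0$. Let $X_-$ be the sum of the terms with $H(x_i)<0$, and let $X_+=X-X_-$. There is $\theta\in[0,1]$ with $H\bullet(X_-+\theta X_+)=0$. By [17], a positive semidefinite matrix orthogonal to $H$ is a sum of matrices $yy^T$ with $H(y)=0$. Changing signs, we may take these $y$ in $D$. Adding $(1-\theta)X_+$ gives the required decomposition of $X$. The reverse inclusion is clear. ∎

**2.3. Hollowed cones, ovals and chains.** An *ellipsoidal cone* is an injective linear image of $\{(t,u)\in\mathbb R\times\mathbb R^m:t\ge\|u\|\}$ with $m\ge2$. A *hollowed cone* is a set
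$$C\setminus(\operatorname{ri}E_1\cup\dots\cup\operatorname{ri}E_r)\qquad(r\ge0)\tag{2.3}$$
that has interior points in $\operatorname{span}C$. Here $C$ is a pointed polyhedral cone or an ellipsoidal cone. The $E_i\subset C$ are ellipsoidal cones with the same span as $C$ and with pairwise disjoint relative interiors.

An *oval* is an injective linear image of one of the following cones.

- (O1) $\{(t,u)\in\mathbb R\times\mathbb R^m:t=\|u\|\}$, where $m\ge2$.
- (O2) $\{(s^{2d},s^{2d-1}t,\dots,t^{2d}):s,t\in\mathbb R\}$, where $d\ge2$.
- (O3) $\{uu^T:u\in\mathbb R^3\}\subset\mathbb S^3$.

For an oval $O$, the set $\pm O$ is real algebraic. The set $O\setminus\{0\}$ is connected, and some linear function is positive on it.

A *chain* is a union $O_1\cup\dots\cup O_r$ of rays and ovals such that, for every $i\ge2$, the space
$$\operatorname{span}(O_1\cup\dots\cup O_{i-1})\cap\operatorname{span}O_i$$
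is either $\{0\}$ or a line spanned by a common point of $O_i$ and an earlier $O_j$.

An irreducible projective variety has *minimal degree* if its degree is one more than its codimension in its span. We use the following published results.

**Theorem 2.3.** *(i) ([5], together with [11].) Let $V\ne\{0\}$ be the zero set in $\mathbb R^n$ of a family of homogeneous polynomials, and let $\mathcal X$ be the Zariski closure of its image in complex projective space. Then*
$$\mathbb S^n_+\cap\operatorname{span}\{xx^T:x\in V\}=\mathbb C_V^*\tag{2.4}$$
*if and only if the irreducible components of $\mathcal X$ have minimal degree and can be ordered so that, for every $i\ge2$,*
$$(\mathcal X_1\cup\dots\cup\mathcal X_{i-1})\cap\mathcal X_i=\operatorname{span}(\mathcal X_1\cup\dots\cup\mathcal X_{i-1})\cap\operatorname{span}\mathcal X_i .$$

*(ii) (del Pezzo and Bertini; see [12].) A variety of minimal degree is either a linear space or a cone, with possibly empty vertex, over a smooth quadric, a smooth rational normal scroll or the Veronese surface.*

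We need the following consequence.

**Lemma 2.4.** *If $D$ is a chain, then $V=\pm D$ satisfies (2.4). Conversely, let $V$ be as in Theorem 2.3 and satisfy (2.4). If a linear function $h$ vanishes on $V$ only at the origin, then $V\cap\{h\ge0\}$ is a chain.*

*Proof.* See Section 4.1.

## 3. Main results.

The *active set* of $v\in F$ is $\{k:H_k(v)=0\}$. For an index set $I$, let
$$L_I=\{X\in\mathbb S^n:H_k\bullet X=0\ (k\in I)\},\qquad V_I=\{x\in\mathbb R^n:xx^T\in L_I\}.$$
Neither set involves $\mathbb K$ or the constraints outside $I$. The next lemma shows that exactness nevertheless restricts them.

**Lemma 3.1.** *Consider an exact system over a closed cone $\mathbb K$. Let $v\in F\cap\operatorname{int}\mathbb K$ be nonzero, with active set $I$.*

*(i) Let $X\in\mathbb S_+^n$ satisfy $H_k\bullet X\ge0$ for all $k\in I$. For all large $\mu$, we have $X+\mu vv^T=\sum x_ix_i^T$ with $x_i\in F$. Moreover, $H_k(x_i)=0$ for all $i$ whenever $k\in I$ and $H_k\bullet X=0$.*

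*(ii) Suppose that $H_k(w)\ge0$ for all $k\in I$, and that $H_j(w)=0$ and $v^TH_jw\ne0$ for some $j\in I$. Then $w\in\pm F$.*

*(iii) $\mathbb S^n_+\cap L_I=\mathbb C^*_{V_I}$.*

*(iv) If the points of $F\cap\operatorname{int}\mathbb K$ with active set $I$ span $\mathbb R^n$, then either $H_k=0$ for all $k\in I$, or $V_I\subset\pm F$.*

*Proof.* See Section 4.2.

**3.1. Equality constraints.** In this subsection the constraints are $H_k(x)=0$ $(k=1,\dots,p)$, as in [2]. Let
$$L=\{X\in\mathbb S^n:H_k\bullet X=0\ (k=1,\dots,p)\},\qquad W=\operatorname{span}F.$$
We first impose the following condition.

(S) $\mathbb K$ is a pointed closed convex cone, $F\ne\{0\}$, and $F\cap\operatorname{int}\mathbb K$ spans $W$.

Over the orthant, (S) holds if the strictly positive feasible points are dense in $F$.

**Theorem 3.2.** *Assume Condition (S). The system is exact if and only if the following three conditions hold.*

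*(a) Some linear combinations of the $H_k$ form a hierarchy of copositivity on $\mathbb K$ with zero cone $\mathbb K\cap W$.*

*(b) The restrictions of the $H_k$ to $W$ span the space of quadratic forms on $W$ that vanish on $F$.*

*(c) Either $F=\mathbb K\cap W$, or $F$ is a chain.*

*Proof.* Suppose that the system is exact. By Lemma 3.1(i),
$$\mathbb S^n_+\cap L\subset\operatorname{span}\{xx^T:x\in F\}.\tag{3.1}$$
Apply Lemma 2.2(ii) with $D=\mathbb R^n$. The zero cone $D'$ is a subspace, because each step passes to the kernel of a positive semidefinite form. It contains $F$, and hence $W$. Also, $L$ contains a positive semidefinite matrix $X_0$ with range $D'$, so (3.1) gives $D'=W$. The same sequence of forms is a hierarchy on $\mathbb K$, which proves (a).

If $Y\in L$ has range in $W$, then $X_0+\epsilon Y\in\mathbb S^n_+\cap L$ for small $\epsilon>0$. By (3.1), the matrices of $L$ with range in $W$ therefore form the space $\operatorname{span}\{xx^T:x\in F\}$. Taking orthogonal complements among the matrices with range in $W$ gives (b).

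Now apply Lemma 3.1(iv) to the restriction to $W$. If all $H_k$ vanish on $W$, then $F=\mathbb K\cap W$. Otherwise their common zero set in $W$ is $\pm F$, and $F$ is a chain by Lemmas 3.1(iii) and 2.4. This proves (c).

Conversely, (a) and Lemma 2.2(i) give $\widehat F\subset\mathbb C^*_{\mathbb K\cap W}$. This proves exactness if $F=\mathbb K\cap W$. If $F$ is a chain, (b) gives $\widehat F\subset\mathbb S^n_+\cap\operatorname{span}\{xx^T:x\in F\}$. The latter cone is $\mathbb C^*_F$ by Lemma 2.4. ∎

Thus, under (S), either an exact system amounts to linear equations, or its relaxation is an SDP on $W$. The next theorem does not assume (S), so it includes binary and complementarity constraints.

**Theorem 3.3.** *For a system of $p$ equations over any closed cone $\mathbb K$, the following are equivalent.*

*(a) Some hierarchy of copositivity on $\mathbb K$ spans the same space as $H_1,\dots,H_p$.*

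*(b) For every $m\ge0$, the equations $H_k(x)=0$ in the variables $(x,s)\in\mathbb K\times\mathbb R^m_+$ form an exact system.*

*(c) The system in (b) is exact for $m=p+1$.*

*Proof.* A hierarchy on $\mathbb K$ is also one on $\mathbb K\times\mathbb R^m_+$. Hence (a) implies (b) by Lemma 2.2(i). Clearly (b) implies (c).

Assume (c). Apply Lemma 2.2(ii) with $D=\mathbb K$, obtaining $D'\supset F$ and $X\in L\cap\operatorname{ri}\mathbb C^*_{D'}$. Let $x_0\in D'$. Then $tX-x_0x_0^T\in\mathbb C^*_{D'}$ for large $t$. By Carathéodory's theorem in $\mathbb R^p$, there are $x_1,\dots,x_p\in\mathbb K$ such that
$$\sum_{i=0}^pH_k(x_i)=0\qquad(k=1,\dots,p).$$

Let $e_0,\dots,e_p$ be the unit vectors of $\mathbb R^{p+1}$, and let $z_i=(x_i,e_i)$. By (c),
$$\sum_{i=0}^p z_iz_i^T=\sum_j(y_j,s_j)(y_j,s_j)^T\qquad\text{with } y_j\in F,\ s_j\ge0.$$
Since $\sum s_js_j^T$ is the identity matrix, some $s_j$ equals $ce_0$ with $c>0$. By (2.1), $(y_j,s_j)$ is a linear combination of the $z_i$, so it equals $cz_0$. Therefore $x_0\in F$, and $D'=F$.

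The forms $H_1,\dots,H_p$ vanish on $D'$. Appending them to the hierarchy proves (a). ∎

**3.2. A general case with inequality constraints.** We begin with full-dimensional feasible cones. Call $H_k$ *noncrossing* if all its real zeros lie in $\pm F$.

**Theorem 3.4.** *Let $\mathbb K$ be a closed convex cone, and suppose that $F$ has nonempty interior.*

*(i) Suppose that no $H_k$ is indefinite of rank two. Then the system is exact if and only if*
$$F=\{x\in\mathbb K:H_k(x)\ge0\text{ for every noncrossing }H_k\}.$$

*(ii) Suppose that $\mathbb K$ is pointed and $n\ge3$, with no restriction on the ranks. If the system is exact, then $F$ has the form (2.3). Here the $E_i$ are as in Section 2.3, and $C$ is either an ellipsoidal cone or the intersection of $\mathbb K$ with a polyhedral cone.*

*Proof.* See Section 4.3.

For $\mathbb K=\mathbb R^n$, part (i) characterizes exact SDP relaxations with any number of inequalities, under its two assumptions. We now drop all assumptions on the constraints.

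**Theorem 3.5.** *Let $\mathbb K$ be a pointed polyhedral cone, for example $\mathbb R^n_+$. The feasible cone of every exact system over $\mathbb K$ is a finite union of hollowed cones and ovals. If all constraints are equations, it is a finite union of ovals and intersections of $\mathbb K$ with subspaces.*

*Proof.* Group the nonzero points of $F$ according to their active set and the smallest face of $\mathbb K$ containing them. There are finitely many groups. It suffices to cover each group $M$ by finitely many sets of the stated kinds that lie in $F$.

Let $I$ be the active set of $M$, and restrict the system to $W=\operatorname{span}M$. The restriction is exact. The points of $M$ lie in the relative interior of one face of $\mathbb K$, whose span contains $W$. They are therefore interior points of $\mathbb K\cap W$ in $W$, and Lemma 3.1(iv) leaves two cases.

In the first case, the active forms vanish on $W$. If all constraints are equations, then $F\cap W=\mathbb K\cap W$. In general, the points of $M$ are interior points of $F\cap W$. If $\dim W\ge3$, then $F\cap W$ is a hollowed cone by Theorem 3.4(ii). If $\dim W\le2$, it is a closed semialgebraic cone in a line or a plane, and hence a finite union of pointed polyhedral cones.

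In the second case, the common zero set $V$ in $W$ of the active forms lies in $\pm F$. It satisfies (2.4) by Lemma 3.1(iii). By Lemma 2.4, $V\cap\{h\ge0\}$ is a finite union of rays and ovals. This set contains $M$ and lies in $F$. ∎

When auxiliary variables are allowed, the list is sharp.

**Theorem 3.6.** *A set is a linear image of the feasible cone of an exact system over some $\mathbb R^n_+$ if and only if it is a nonempty finite union of linear images of hollowed cones and ovals. The same holds for exact systems of equations, with polyhedral cones in place of hollowed cones.*

*Proof.* Necessity follows from Theorem 3.5.

For sufficiency, we first realize each hollowed cone or oval $D$ by an exact system over a pointed polyhedral cone in $\operatorname{span}D$.

- If $D$ is an oval, take any pointed polyhedral cone containing it. As equations, take a basis of the quadratic forms vanishing on $D$. The feasible cone is $D$ and the system is exact, by Lemma 2.4.
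- If $D$ is given by (2.3), start from $C$ when $C$ is polyhedral. Otherwise start from a pointed polyhedral cone containing $C$, and impose the quadratic inequality defining $\pm C$. Then impose the inequalities that remove the holes, one at a time. Lemma 2.2(iii) applies at every step.

A polyhedral cone is a linear image of an orthant and needs no constraint.

Now let $D_1,\dots,D_r$ be realized over cones $\mathbb K_j=\{x:B_jx\ge0\}$. Each $B_j$ is injective. Introduce nonnegative blocks of variables $y^1,\dots,y^r$, and transfer the $j$th system to $y^j=B_jx$ by means of a left inverse of $B_j$. Add the equations
$$\|P_jy^j\|^2=0,\qquad(\mathbf 1^Ty^i)(\mathbf 1^Ty^j)=0\quad(i\ne j),$$
where $P_j$ is the orthogonal projection onto $(\operatorname{range}B_j)^\perp$.

These forms are copositive. By Lemma 2.2(i), every matrix in the relaxation is block diagonal, with $j$th block in $\mathbb C^*_{B_j\mathbb K_j}$. That block satisfies the constraints of the $j$th system, so it lies in $\mathbb C^*_{B_jD_j}$. The combined system is therefore exact. Its feasible cone is the union of the sets $B_jD_j$, each in its own block. A linear map can be prescribed independently on each block, which completes the proof. ∎

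*Remark 3.7.* A hierarchy over a pointed polyhedral cone produces only polyhedral pieces. Indeed, in the proof of Theorem 3.5, every point of $M$ is an interior minimizer of $G_1$ on $\mathbb K\cap W$. Hence $G_1$ vanishes on $W$, and so do the later forms by induction. Together with the construction above, this shows that the linear images of zero cones of hierarchies over orthants are exactly the nonempty finite unions of polyhedral cones.

## 4. Proofs.

**4.1. Proof of Lemma 2.4.** The Zariski closure of a ray or an oval is a point, a quadric, a rational normal curve or a Veronese surface. Each has minimal degree. The definition of a chain gives the ordering required in Theorem 2.3(i), after rays contained in other members have been discarded. This proves the first assertion.

For the converse, let $\mathcal Y$ be a component of $\mathcal X$. It has minimal degree, and its real points are Zariski dense in it. It contains no real projective line, since such a line would meet $\{h=0\}$.

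If $\mathcal Y$ is linear, it is therefore a point. Otherwise its vertex is its singular locus, which is a linear space defined over $\mathbb R$. A real point of the vertex and another real point of $\mathcal Y$ would span a real line in $\mathcal Y$. Hence $\mathcal Y$ is smooth, and Theorem 2.3(ii) leaves three cases.

- If $\mathcal Y$ is a quadric, its form is indefinite, and it is definite on $\{h=0\}$. This gives (O1).
- If $\mathcal Y$ is a scroll of dimension $k\ge2$ and not a quadric, it has a unique ruling by $(k-1)$-planes. The plane through a real point is invariant under conjugation, so it contains a real line. This case cannot occur.
- Otherwise $\mathcal Y$ is a rational normal curve or a Veronese surface. A real form of $\mathbb P^1$ or $\mathbb P^2$ with a real point is the standard one, and the embedding is given by a complete linear system. Thus $\mathcal Y$ is the standard curve or surface in suitable real coordinates. A curve of odd degree has a real point on $\{h=0\}$, so the degree of the curve is even. This gives (O2) or (O3).

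Since an oval is connected away from the origin, $V\cap\{h\ge0\}$ is a union of rays and ovals, one for each component.

Order the components as in Theorem 2.3(i). The intersection of spans appearing there is a linear space defined over $\mathbb R$ and contained in $\mathcal X_i$. It is therefore empty or a real point. In the latter case it also lies on an earlier component. This is the chain condition. ∎

**4.2. Proof of Lemma 3.1.** Proof of (i): We use the identity
$$\tfrac12(tv+w)(tv+w)^T+\tfrac12(tv-w)(tv-w)^T=t^2vv^T+ww^T.$$
A similar use of a positive vector underlies the description of the interior of the completely positive cone in [10].

For large $t$, both $tv+w$ and $tv-w$ lie in $\mathbb K$. Applying this to each term of a rank-one decomposition of $X$ gives $X+\mu vv^T\in\mathbb C^*_{\mathbb K}$ for large $\mu$. The constraints in $I$ hold at this matrix by assumption. The others hold for large $\mu$, because $H_k(v)>0$. Exactness now gives the decomposition. If $k\in I$ and $H_k\bullet X=0$, the nonnegative numbers $H_k(x_i)$ have sum zero, so they all vanish. ∎

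Proof of (ii): As in [1], we test exactness on a matrix of rank two. The vectors $v$ and $w$ are independent, and
$$H_j(\alpha v+\beta w)=2\alpha\beta\,v^TH_jw.$$
Apply (i) to $X=ww^T$ with $\mu>0$. By (2.1), the $x_i$ span the plane of $v$ and $w$. Since $H_j(x_i)=0$, each $x_i$ is a multiple of $v$ or of $w$. Hence some $x_i\in F$ is a nonzero multiple of $w$. ∎

Proof of (iii): Write $L=L_I$ and $V=V_I$. It suffices to show that every extreme ray of $\mathbb S^n_+\cap L$ has rank one. Suppose that $X$ generates an extreme ray and has rank $r\ge2$. Let $R=\operatorname{range}X$.

If $Y\in L$ has range in $R$, then $X\pm\epsilon Y\in\mathbb S^n_+\cap L$ for small $\epsilon$, so $Y$ is a multiple of $X$. In particular, $R\cap V=\{0\}$ and $v\notin R$.

Let $U=R+\mathbb Rv$, and let $L_U$ consist of the matrices of $L$ with range in $U$. Choose a nonzero $a\in U$ orthogonal to $R$. The map $Y\mapsto Ya$ from $L_U$ to $U$ has kernel $\mathbb RX$. Hence
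$$\dim L_U\le r+2.\tag{4.1}$$

By (i) and (2.1), $X+\mu vv^T$ is a sum of matrices $xx^T$ with $x\in V\cap U$. Carathéodory's theorem in the space $L_U/\mathbb Rvv^T$ then gives
$$X+\nu vv^T=\sum_{i=1}^sx_ix_i^T,\qquad 1\le s\le r+1,\tag{4.2}$$
with $\nu\in\mathbb R$ and nonzero $x_i\in V\cap U$. No $x_i$ lies in $R$, so $a^Tx_i\ne0$ for all $i$. Multiplying (4.2) by $a$, we obtain
$$\nu(a^Tv)v=\sum_{i=1}^s(a^Tx_i)x_i.\tag{4.3}$$
The inner product of (4.3) with $a$ shows that $\nu>0$. The left side of (4.2) therefore has rank $r+1$. Thus $s=r+1$, and the $x_i$ form a basis of $U$. By (4.3), all coordinates of $v$ in this basis are nonzero.

Choose coordinates on $U$ in which each $x_i$ is a multiple of the unit vector $e_i$ and $v=\mathbf 1$. Then $L_U$ contains all matrices whose off-diagonal entries are equal. By (4.1), it contains no others.

Consequently, $y\in V\cap U$ if and only if the products $y_iy_j$ $(i\ne j)$ are all equal. As $r+1\ge3$, such a vector is a multiple of $\mathbf 1$ or of a unit vector. The linear function $\varphi(Y)=Y_{11}-Y_{12}$ is therefore nonnegative on $\mathbb C^*_{V\cap U}$, and it vanishes at $vv^T$. By (i) and (2.1), $\varphi$ is nonnegative on every positive semidefinite matrix in $L_U$.

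However, the matrix
$$Y=\mathbf 1\mathbf 1^T+\sum_{i=2}^{r+1}e_ie_i^T-\epsilon e_1e_1^T$$
lies in $L_U$, is positive definite for small $\epsilon>0$, and has $\varphi(Y)=-\epsilon$. This is a contradiction. ∎

Proof of (iv): Let $M$ be the set of points in the statement, and let $N=\bigcap_{k\in I}\ker H_k$. Assume $N\ne\mathbb R^n$.

If $w\in V_I\setminus N$, then $H_jw\ne0$ for some $j\in I$. Since $M$ spans $\mathbb R^n$, we have $u^TH_jw\ne0$ for some $u\in M$. Part (ii) at $u$ gives $w\in\pm F$.

If $w\in N$, choose $u\in M\setminus N$. Then $w+\epsilon u\in V_I\setminus N$ for all $\epsilon\ne0$. Since $\pm F$ is closed, $w\in\pm F$. ∎

**4.3. Proof of Theorem 3.4.** Sufficiency in (i) follows by applying Lemma 2.2(iii) to the noncrossing constraints one at a time. These constraints alone then have the relaxation $\mathbb C^*_F$, and hence so does the whole system.

Assume now that the system is exact, and discard the zero forms. The open set
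$$\Omega=\{x\in\operatorname{int}\mathbb K:H_k(x)>0\text{ for all }k\}$$
is nonempty, and its closure $\overline\Omega$ lies in $F$. Let $\mathcal N$ be the set of noncrossing $H_k$ that are indefinite of rank at least three.

Consider the irreducible real factors of the $H_k$, up to scaling. Let $\Sigma$ consist of the points at which two distinct factors vanish, or at which one factor vanishes together with its gradient. This is an algebraic set of dimension at most $n-2$.

*Step 1: boundary points.* Let $u\in(\operatorname{int}\mathbb K)\setminus\Sigma$ be a boundary point of $\overline\Omega$, with active set $I$. Exactly one factor vanishes at $u$. We claim that one of the following holds.

(A) The active forms are positive multiples of one $H\in\mathcal N$.

(B) The factor is linear, and some active form is indefinite of rank two. Under the assumptions of (ii), this factor has constant sign on $F$, zero allowed.

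Suppose that the factor is quadratic. It is irreducible and has a nonsingular real zero, so it is indefinite of rank at least three. The active forms are multiples of it. Since $\Omega\ne\emptyset$, they are positive multiples of a single active form $H$.

The zeros of $H$ near $u$ are feasible and have active set $I$. They span $\mathbb R^n$, since otherwise $H$ would vanish on an open subset of a hyperplane and would have a linear factor. By Lemma 3.1(iv), $H$ is noncrossing. This is (A).

Suppose that the factor is a linear function $\ell$. Write $H_k=\ell\,m_k$ for $k\in I$. Each linear function $m_k$ is a multiple of $\ell$ or is nonzero at $u$. As $u$ is a boundary point of $\overline\Omega$, the set $\Omega$ coincides near $u$ with one of the two open half-spaces of $\ell$. Choose the sign so that this is $\{\ell>0\}$. Then each $m_k$ is a positive multiple of $\ell$ or satisfies $m_k(u)>0$, and the second alternative occurs. This proves the first part of (B).

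Now let $\mathbb K$ be pointed and $n\ge3$. Define the polyhedron
$$P=\{w:\ell(w)=1,\ m_k(w)\ge0\ (k\in I)\}.$$
It contains $y/\ell(y)$ for every $y\in F$ with $\ell(y)\ne0$. Its boundary $\partial P$ within the hyperplane $\{\ell=1\}$ is nonempty, since some $m_k$ is not constant there.

If $w\in\partial P$, then $m_j(w)=0$ for some $j\in I$ with $m_j(u)>0$. Thus $H_j(w)=0$ and $2u^TH_jw=m_j(u)\ne0$. Lemma 3.1(ii) yields
$$\partial P\subset\pm F\subset\pm\mathbb K.\tag{4.4}$$

Suppose that $\ell(y)<0$ for some $y\in F$. Then $h$ takes both signs on $P$, so $P$ meets the affine space $A=\{\ell=1,\ h=0\}$. By (4.4), $\partial P$ misses $A$. Since $A$ is connected, $A\subset P$.

Each $m_k$ is then nonnegative on $A$, so it vanishes on the subspace $Z=\{\ell=h=0\}$, which has dimension $n-2\ge1$. Hence $\partial P+Z=\partial P$. By (4.4), $\pm\mathbb K$ contains an affine line on which $h$ is constant, which is impossible. Therefore $\ell\ge0$ on $F$, and (B) is proved.

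*Step 2: a description of $F$.* In case (i), let $C_0=\mathbb K$. In case (ii), let $C_0$ be the intersection of $\mathbb K$ with all half-spaces $\{\ell\ge0\}\supset F$ such that $\ell$ is a linear factor of some $H_k$. We show that
$$F=\{x\in C_0:H(x)\ge0\text{ for all }H\in\mathcal N\}.\tag{4.5}$$

The set on the right contains $F$. A point of it at which some $H\in\mathcal N$ vanishes lies in $\mathbb K\cap\pm F=F$. Its other points are limits of points $x\in(\operatorname{int}C_0)\setminus\Sigma$ with $H(x)>0$ for all $H\in\mathcal N$. It suffices to prove that every such $x$ lies in $\overline\Omega$.

The lines through $x$ that meet $\Sigma$ cover a semialgebraic set of dimension at most $n-1$. Hence there is $z\in\Omega$ such that the segment from $x$ to $z$ avoids $\Sigma$. This segment lies in $\operatorname{int}C_0$. Let $u$ be its first point in $\overline\Omega$, and suppose that $u\ne x$. Then Step 1 applies to $u$.

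Alternative (B) is impossible. In case (i) it is excluded by assumption. In case (ii) it would put $u$ on the boundary of $C_0$.

Thus (A) holds for some $H\in\mathcal N$. Near $u$, the set $\overline\Omega$ coincides with $\{H\ge0\}$, so $H$ is negative on the segment just before $u$. As $H(x)>0$, there is a zero $u'$ of $H$ strictly between $x$ and $u$.

The point $u'$ is feasible, because $H$ is noncrossing. Since $u'\notin\Sigma$, only positive multiples of $H$ are active there, and $Hu'\ne0$. Hence $u'\in\overline\Omega$, contrary to the choice of $u$. This proves (4.5), and with it part (i).

*Step 3: the holes.* Under the assumptions of (ii), each $H\in\mathcal N$ vanishes on $\{h=0\}$ only at the origin, so it is definite there. Since $H$ is indefinite, its zero set in $\{h\ge0\}$ is the boundary of an $n$-dimensional ellipsoidal cone $E_H$. We have $\partial E_H\subset F$, and hence $E_H=\operatorname{conv}\partial E_H\subset C_0$.

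For $x\in\mathbb K$, the inequality $H(x)\ge0$ is of one of two kinds. It means either $x\in E_H$ or $x\notin\operatorname{int}E_H$.

If some $H$ is of the first kind, then $\partial E_{H'}\subset F\subset E_H$ for every $H'\in\mathcal N$. So all cones of the first kind coincide, and they contain the others. In this case let $C=E_H$. Otherwise let $C=C_0$.

For two cones of the second kind, the boundary of each misses the interior of the other. Their interiors are connected, so they are equal or disjoint. Now (4.5) gives (ii). ∎

## 5. Examples.

**5.1. Bounded regions.** Let $S\subset\mathbb R^m$ be compact and nonempty. Say that $S$ has a *finite exact description* if
$$\operatorname{conv}\{(1,u)(1,u)^T:u\in S\}$$
is the intersection of a polyhedron with $\mathbb C^*_{\mathbb K}$, for some polyhedral cone $\mathbb K\supset\{1\}\times S$. This covers SDP and doubly nonnegative relaxations with finitely many linear cuts. It also covers CPP relaxations with such cuts and with slack variables for any finite set of valid linear inequalities.

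Given such a description, intersect $\mathbb K$ with the cone over a box containing $S$, and homogenize the cuts using the upper left entry of the matrix. The result is an exact system over a pointed polyhedral cone. Its feasible cone is generated by $\{1\}\times S$.

**Corollary 5.1.** *Suppose that $S$ has a finite exact description.*

*(i) If $S$ is convex, it is a polytope or a solid ellipsoid.*

*(ii) If the real Zariski closure $Y$ of $S$ is irreducible and is not an affine space, then $S=Y$, and the cone over $S$ is an oval.*

*Proof.* (i) We may assume $\dim S\ge2$. Restrict the system to the span of its feasible cone, and apply Theorem 3.4(ii). Convexity excludes holes.

(ii) By irreducibility, one of the pieces in Theorem 3.5 has a section at $u_0=1$ that is Zariski dense in $Y$. The section of a hollowed cone has an affine Zariski closure, so this piece is an oval. Its section is algebraic, and therefore equals $Y$. ∎

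In particular, a half-ball of dimension at least two has no finite exact description. Neither has a product of two spheres of positive dimension, nor $SO(3)$, because the section of an oval is homeomorphic to a sphere or to the real projective plane.

**5.2. A sphere with inhomogeneous linear inequalities.** Section 5.3 of [2] concerns the set
$$S=\{u\in P:\|u\|^2=\rho\},\qquad P=\{u\in\mathbb R^m_+:Au\le b\},$$
where $\rho>0$. Assume that $m\ge2$ and that the sphere meets $\operatorname{int}P$. The Zariski closure of $S$ is then the whole sphere, which does not lie in $P$. By Corollary 5.1(ii), the formulation in the variables $(u_0,u)$ is not exact. No finite set of valid quadratic constraints and linear slack variables makes it exact.

For $m\ge4$, the cone over $\{1\}\times S$ is not even a linear image of the feasible cone of an exact system over an orthant. Otherwise one of the images in Theorem 3.6 would be Zariski dense in the cone over the sphere. We exclude each possibility.

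- Images of (O2) and (O3) have dimension at most three, which is too small.
- A linear map that is not injective on the span sends a hollowed cone or an oval (O1) to a convex set. The reason is that every line through a point of an ellipsoidal cone, within its span, meets its boundary. A convex cone inside the cone over the sphere lies in a ray.
- Injective images are excluded as in Corollary 5.1(ii).

If the objective has no linear term, one can instead use $\|u\|^2=\rho$ as the normalization and work with the cone $D\subset\mathbb R^m$ generated by $S$. Let $m\ge3$. By Theorem 3.4(ii) and the proof of Theorem 3.6, $D$ is the feasible cone of an exact system over a pointed polyhedral cone if and only if it is a hollowed cone. This holds, for instance, when the inequalities with $b_i\ne0$ remove nonoverlapping caps, each lying entirely in the region defined by the homogeneous inequalities.

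**5.3. Exact systems without a hierarchy.** Over $\mathbb R^3_+$, the equation
$$(x_3-x_1-x_2)^2=4x_1x_2$$
defines the oval $\{(s^2,t^2,(s+t)^2):s,t\in\mathbb R\}$. It is exact by Theorem 3.2, although its form takes both signs on the orthant. By Theorem 3.3, exactness is lost when two nonnegative variables are appended.

Polyhedral examples exist as well. Write
$$x=y_1(0,1,1)+y_2(1,0,1)+y_3(1,1,0),$$
and impose $y_iy_j=0$ $(i\ne j)$ over $x\in\mathbb R^3_+$. In the coordinates $y$, every matrix of the relaxation is diagonal and positive semidefinite, so the system is exact. The sum of $xx^T$ over the three generators is $\mathbf 1\mathbf 1^T+\sum_i e_ie_i^T$, which is also a decomposition into infeasible nonnegative vectors. By the proof of Lemma 2.2(i), no hierarchy spans these constraints.

## 6. Concluding Remarks.

We have determined, up to linear images, the feasible regions of all finite quadratic systems whose CPP relaxation is exact for every objective. For equations, the hierarchy of copositivity of [2] supplies the polyhedral regions, and the only other pieces are three families that SDP already handles. Inequalities add only ellipsoidal cones and ellipsoidal holes.

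Two assumptions of Theorem 3.5 cannot be removed. If $\mathbb K$ is arbitrary, every closed cone is the feasible cone of the empty system over itself. If infinitely many constraints are allowed, a half-ball has an exact description by [17].

Two questions are not settled here. First, outside the cases of Theorems 3.2–3.4, we do not decide whether a given system whose feasible cone has the listed form is exact. Second, we require exactness for objectives in all variables, including the auxiliary ones. Extended formulations that are exact only for objectives in the original variables are not classified by our results.

## REFERENCES

[1] C. J. Argue, F. Kılınç-Karzan and A. L. Wang. Necessary and sufficient conditions for rank-one-generated cones. *Math. Oper. Res.*, 48 (2023), pp. 100–126.

[2] N. Arima, S. Kim and M. Kojima. A quadratically constrained quadratic optimization model for completely positive cone programming. *SIAM J. Optim.*, 23 (2013), pp. 2320–2340.

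[3] N. Arima, S. Kim and M. Kojima. Further development in convex conic reformulation of geometric nonconvex conic optimization problems. *SIAM J. Optim.*, 34 (2024), pp. 3194–3211.

[4] L. Bai, J. E. Mitchell and J.-S. Pang. On conic QPCCs, conic QCQPs and completely positive programs. *Math. Program.*, 159 (2016), pp. 109–136.

[5] G. Blekherman, R. Sinn and M. Velasco. Do sums of squares dream of free resolutions? *SIAM J. Appl. Algebra Geom.*, 1 (2017), pp. 175–199.

[6] G. Blekherman, G. G. Smith and M. Velasco. Sums of squares and varieties of minimal degree. *J. Amer. Math. Soc.*, 29 (2016), pp. 893–913.

[7] J. M. Borwein and H. Wolkowicz. Facial reduction for a cone-convex programming problem. *J. Austral. Math. Soc. Ser. A*, 30 (1981), pp. 369–380.

[8] S. Burer. On the copositive representation of binary and continuous nonconvex quadratic programs. *Math. Program.*, 120 (2009), pp. 479–495.

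[9] S. Burer and H. Dong. Representing quadratically constrained quadratic programs as generalized copositive programs. *Oper. Res. Lett.*, 40 (2012), pp. 203–206.

[10] P. J. C. Dickinson. An improved characterisation of the interior of the completely positive cone. *Electron. J. Linear Algebra*, 20 (2010), pp. 723–729.

[11] D. Eisenbud, M. Green, K. Hulek and S. Popescu. Small schemes and varieties of minimal degree. *Amer. J. Math.*, 128 (2006), pp. 1363–1389.

[12] D. Eisenbud and J. Harris. On varieties of minimal degree (a centennial account). In *Algebraic Geometry, Bowdoin 1985*, Proc. Sympos. Pure Math. 46, AMS, 1987, pp. 3–13.

[13] R. Hildebrand. Spectrahedral cones generated by rank 1 matrices. *J. Global Optim.*, 64 (2016), pp. 349–397.

[14] A. Joyce and B. Yang. Convex hull results on quadratic programs with non-intersecting constraints. *Math. Program.*, 205 (2024), pp. 539–558.

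[15] S. Kim, M. Kojima and K.-C. Toh. A geometrical analysis on convex conic reformulations of quadratic and polynomial optimization problems. *SIAM J. Optim.*, 30 (2020), pp. 1251–1273.

[16] J. Peña, J. C. Vera and L. F. Zuluaga. Completely positive reformulations for polynomial optimization. *Math. Program.*, 151 (2015), pp. 405–431.

[17] J. F. Sturm and S. Zhang. On cones of nonnegative quadratic functions. *Math. Oper. Res.*, 28 (2003), pp. 246–267.

[18] B. Yang, K. Anstreicher and S. Burer. Quadratic programs with hollows. *Math. Program.*, 170 (2018), pp. 541–553.
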